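# Minimax Regret for Ad Auctions with Finite-State Constraints and Hidden Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser in repeated second price auctions may have to obey a rule on its sequence of wins, such as gender parity or a frequency cap. For a finite-state rule of diameter $D$, Acharya obtained regret $\tilde O(DT^{2/3})$ over $T$ slots with continuous bids, and $\tilde O(D\sqrt{AT})$ with $A$ discrete bids. His algorithm uses only the win indicator and the net reward.

We determine how far these bounds can be improved under the same feedback, for i.i.d. markets with known mean values, in the worst case over rules. Up to logarithmic factors, the minimax expected regret with continuous bids is $T^{5/9}+D^{1/2}T^{1/3}+D$ whenever $\log T\lesssim D\le T$. On a bid grid of step $1/A$, with $A$ between a constant and $T$ and $\log T\lesssim D\le T^{2/5}$, it is $\min\{\sqrt{AT},\,A^{-1/3}T^{2/3}+T^{5/9}\}$, which is not monotone in $A$. The lower bounds use gender parity combined with a pacing rule that has polynomially many states.

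**Keywords:** *Second Price Auction, Non-discrimination, Online Learning, Markov Decision Process, Regret Lower Bounds*

## 1 Introduction

In a second price auction, an unconstrained advertiser who knows its value has nothing to learn, since it can simply bid that value. A **constraint on the sequence of wins** changes this. A win now affects which auctions can be entered later, so the best bid depends on the competition. Nasr and Tschantz [11] model non-discrimination constraints of this kind as a Markov Decision Process (MDP) with known competition.

Acharya [1] studies unknown competition. He adapts UCRL2 [9] by pooling observations across all states with the same user gender, which **removes the number of states from the regret**. The bounds are $\tilde O(D\sqrt{AT})$ for $A$ bids and, after discretisation with $A=T^{1/3}$, $\tilde O(DT^{2/3})$ for continuous bids. They are derived for absolute parity, and footnotes 5 and 14 of [1] point out that they extend to any constraint of bounded diameter. No lower bound is given. The general lower bound of [9] does not apply, because it uses separate unknown parameters in each state.

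Faster rates are known in related models where the winner sees the price. Heymann and Sakhi [8] treat values that depend on the time since the last win, and Wen et al. [14] treat contextual values. Earlier work covers budgets with censored prices [2], unknown values [13], and diameter-free regret in queueing models [3]. We keep the feedback used by the adapted UCRL2 of [1]: **the advertiser sees whether it won and its net reward, but not the price separately.**

### 1.1 Contribution

We find the best possible state-independent bounds on expected regret, up to logarithmic factors (Theorems 5 and 6). The rates below are worst cases over rules of diameter at most $D$. The lower bounds need $D\ge C\log T$ and $A\ge C$, for an absolute constant $C$.

| Bids | Diameter | Bound in [1] | Minimax rate |
|---|---|---|---|
| $[0,1]$ | $D\le T$ | $DT^{2/3}$ | $T^{5/9}+D^{1/2}T^{1/3}+D$ |
| grid, $A\le T^{1/5}$ | $D\le T^{2/5}$ | $D\sqrt{AT}$ | $\sqrt{AT}$ |
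| grid, $T^{1/5}\le A\le T^{1/3}$ | $D\le T^{2/5}$ | $D\sqrt{AT}$ | $A^{-1/3}T^{2/3}$ |
| grid, $T^{1/3}\le A\le T$ | $D\le T^{2/5}$ | $D\sqrt{AT}$ | $T^{5/9}$ |

For small diameters **the optimal exponent is $5/9$**. So $2/3$ can be improved, but $1/2$ is out of reach. The hardest grid has about $T^{1/5}$ points and forces regret $T^{3/5}$. Refining it makes learning easier, even though the benchmark can then use the finer bids too.

The exponent has a simple source. The unknown object is a convex function. The reward measures its value at the bid, and the win indicator measures its slope. Cut the bid range into $M$ cells. Learning one value per cell costs $\sqrt{MT}$. Filling in the cells by integrating the slope requires suboptimal bids and costs $T^{2/3}/M$. These balance at $M=T^{1/9}$, and we show that no learner avoids the trade-off.

Several tools are borrowed. Optimism and doubling episodes come from [9], and pooling by gender from [1]. Estimating the integral of an allocation curve by a random bid appears in [4, 6]. Hiding a bump among equally good options follows [5, 10], and charging for informative actions is familiar from partial monitoring [7].

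### 1.2 Organisation of the paper

Section 2 describes the platform and Section 3 the planning problem. Section 4 states the results and the algorithm. Section 5 constructs the hard constraint. Appendices A and B prove the upper and lower bounds.

Throughout, $c,C$ are positive absolute constants that may change from line to line, and $\lesssim$ hides such a constant. We assume $T\ge C$ and put $L:=3\ln T$.

## 2 Ad auction platform

### 2.1 Auctions and feedback

In slot $t$ a user of gender $\theta_t\in\{m,f\}$ arrives, independently of the past, with known probabilities $p_m,p_f>0$. The advertiser sees $\theta_t$. It then bids $b_t\in\mathcal B$ or abstains, written $b_t=\bot$. The bid set $\mathcal B$ is either $[0,1]$ or the grid $\mathcal B_A=\{0,1/A,\dots,1\}$ with $A\le T$.

The value $V_t\in[0,1]$ and the **price** $Z_t\in[0,1]$, which is the highest competing bid, are drawn afresh from a law that depends only on $\theta_t$. This pair of laws, the **market**, is unknown. We assume $\mathbb E[V_t\mid Z_t,\theta_t]=v_{\theta_t}$ with $v_m,v_f$ known. This holds in particular for values that are independent of prices and have known means. The advertiser observes only

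$$W_t=\mathbb 1\{Z_t\le b_t\},\qquad R_t=W_t(V_t-Z_t).$$

Both are zero after an abstention, which counts as a loss.

### 2.2 Finite-state constraints

**Definition 1.** A **rule** consists of a finite set $\mathcal Q$, an initial element $q_1$, a set of *open* pairs $(q,\theta)$, and an update $q_{t+1}=\delta(q_t,\theta_t,W_t)$. The advertiser must abstain unless $(q_t,\theta_t)$ is open.

The rule is known to the advertiser. For example, $K$-parity requires the numbers $n_m,n_f$ of male and female wins to satisfy $|n_m-n_f|\le K$. It is the rule with $q=n_m-n_f$ in which only $(K,m)$ and $(-K,f)$ are closed.

A rule defines an MDP with states $s=(q,\theta)$. Its **diameter** is the maximum over $s\ne s'$ of the least expected time needed to reach $s'$ from $s$. The transition law of any bid is a mixture of those of $\bot$ and of the bid $1$. The diameter can therefore be computed using these two actions alone, and it does not depend on the market or on $\mathcal B$. We consider rules of diameter at most $D$, where $1\le D\le T$.

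## 3 Planning with full information

We drop the gender subscript when it is clear. Let $g$ be the distribution function of the price, and set

$$G(b)=\int_0^b g(z)\,dz,\qquad \boxed{Q(x,b)=G(b)+(x-b)g(b)=\mathbb E\big[(x-Z)\mathbb 1\{Z\le b\}\big]}\tag{3.1}$$

with $Q(x,\bot)=0$. The expected reward of bid $b$ is $Q(v,b)$. For $x\in[0,1]$ we have $Q(x,b)\le Q(x,x)=G(x)$.

Write $\rho^*_{\mathcal B}$ for the optimal long-run average reward with bids in $\mathcal B$. The learner will plan over a set of candidate markets, so we treat that case directly.

**Definition 2.** A **model** is a pair of vectors $(\tilde g,\tilde G)$ indexed by $\mathcal B_A$ such that $0\le\tilde g(0)\le\dots\le\tilde g(1)=1$, $\tilde G(0)=0$, and

$$\tilde g(b)/A\le\tilde G(b^+)-\tilde G(b)\le\tilde g(b^+)/A\qquad\text{for } b<1,\ b^+:=b+1/A.\tag{3.2}$$

We put $\tilde Q(x,b)=\tilde G(b)+(x-b)\tilde g(b)$ and $\tilde Q(x,\bot)=0$.

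The true pair $(g,G)$ is a model. Every model satisfies $0\le\tilde G(b)\le b\tilde g(b)$, so $|\tilde Q(x,b)|\le1$ for $x\in[0,1]$.

Given a function $h$ on states, define for $s=(q,\theta)$

$$h_W(s)=\sum_{\theta'}p_{\theta'}\,h(\delta(q,\theta,W),\theta'),\qquad x(s)=v_\theta+h_1(s)-h_0(s).$$

Thus $x(s)$ is the value of a win, including its effect on the future.

**Lemma 3.** *Let $\mathcal M_m,\mathcal M_f$ be non-empty polytopes of models. There are $\tilde\rho\in[-1,1]$ and a function $h$ with values in $[0,2D]$ such that*

$$\tilde\rho+h(s)=h_0(s)+\mathbb 1\{s\text{ open}\}\max_{\mathcal M_\theta}\ \max_{b\in\mathcal B_A\cup\{\bot\}}\tilde Q(x(s),b).\tag{3.3}$$

*If both polytopes contain the true model, then $\tilde\rho\ge\rho^*_{\mathcal B_A}$. The maximum is attained by $\bot$ if $x(s)\le0$, by $1$ if $x(s)\ge1$, and otherwise by a bid within $1/A$ of $x(s)$.*

We call such a maximiser the **planned bid**.

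*Proof.* Consider the finite MDP whose actions pair an allowed bid, or $\bot$, with a vertex of $\mathcal M_\theta$. It is communicating and has rewards in $[-1,1]$. A finite communicating MDP has a solution of the average-reward optimality equation, with constant gain equal to its optimal gain [12, Chapters 8–9]. Here that equation is (3.3).

Under any action, (3.3) gives $h(s)\ge-2+\mathbb E\,h(\text{next state})$. Following a fastest route from $s$ to $s'$ yields $h(s)\ge h(s')-2D$. We shift $h$ so that its minimum is zero.

If the polytopes contain the truth, then every allowed action has true expected reward at most $\tilde\rho+h(s)-\mathbb E\,h(\text{next state})$. Summing over time gives $\rho^*_{\mathcal B_A}\le\tilde\rho$.

Finally, $\tilde Q(x,0)=x\tilde g(0)$, and (3.2) gives

$$(x-b^+)\big(\tilde g(b^+)-\tilde g(b)\big)\le\tilde Q(x,b^+)-\tilde Q(x,b)\le(x-b)\big(\tilde g(b^+)-\tilde g(b)\big).$$

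So $\tilde Q(x,\cdot)$ is non-decreasing to the left of $x$ and non-increasing to its right, which proves the last claim. □

The next lemma is a version of Lemma 8 of [1].

**Lemma 4.** $\rho^*_{[0,1]}\le\rho^*_{\mathcal B_A}+1/A$.

*Proof.* Apply Lemma 3 with each polytope equal to the true model, so that $\tilde\rho=\rho^*_{\mathcal B_A}$. By (3.1), rounding the bid $x\in[0,1]$ down to the grid lowers $Q(x,\cdot)$ by at most $1/A$. For $x\notin[0,1]$ the best action is $\bot$ or $1$. Hence allowing all bids raises the right side of (3.3) by at most $1/A$. Sum over time. □

## 4 Online Learning

### 4.1 Regret

The expected regret of a learner is

$$\mathrm{Reg}=T\rho^*_{\mathcal B}-\mathbb E\sum_{t=1}^TR_t .$$

The **minimax regret** $\mathfrak R(T,D,\mathcal B)$ is the supremum of $\inf_{\text{learner}}\sup_{\text{market}}\mathrm{Reg}$ over the known parameters $p,v$ and all rules of diameter at most $D$.

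**Theorem 5 (continuous bids).** *Let $\Phi=T^{5/9}+D^{1/2}T^{1/3}+D$. For $C\log T\le D\le T$,*

$$c\,\Phi\le\mathfrak R(T,D,[0,1])\le C\,\Phi\log T.$$

**Theorem 6 (discrete bids).** *Let*

$$\Psi=\begin{cases}\sqrt{AT}&\text{if }A\le T^{1/5},\\ A^{-1/3}T^{2/3}&\text{if }T^{1/5}\le A\le T^{1/3},\\ T^{5/9}&\text{if }A\ge T^{1/3}.\end{cases}$$

*For $C\le A\le T$ and $C\log T\le D\le T^{2/5}$,*

$$c\,\Psi\le\mathfrak R(T,D,\mathcal B_A)\le C\,\Psi\log^2T.$$

The upper bounds do not need $D\ge C\log T$ or $A\ge C$, and they allow arbitrary price distributions.

The lower bounds use rules that enforce $1$-parity, and male prices with densities between $1/2$ and $3/2$. When $D\le\sqrt T$, they hold even if values are independent of prices and have a known distribution.

### 4.2 Optimism with local probes

The algorithm works on a grid $\mathcal B_A$. For continuous bids we take $A=T$.

For each gender, the grid is partitioned into intervals called **cells**, one of which is $\{1\}$. A cell $\mathcal C$ has *width* $w_{\mathcal C}=\max\mathcal C-\min\mathcal C$ and *mass* $\eta_{\mathcal C}=g(\max\mathcal C)-g(\min\mathcal C)$. The partition is returned by a **pilot**, a procedure that may first place some bids of its own. For Theorem 5 the partition is fixed and the pilot places no bids. The algorithm is given bounds $w$ and $\eta$ on the widths and masses.

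Each cell collects two kinds of data.

- A **visit** places the planned bid $b_i\in\mathcal C$. It records $W_i$ and $Y_i=R_i+(b_i-v)W_i\in[-2,2]$, whose conditional means are $g(b_i)$ and $G(b_i)$.
- A **probe** places a uniformly random bid $U_i\in\mathcal C\setminus\{\max\mathcal C\}$ and records the outcome $W_i'$.

After $n$ visits and $k$ probes, define for $b\in\mathcal C$

$$\hat J(b)=\frac{w_{\mathcal C}}k\sum_{i\le k}W_i'\,\mathbb 1\{U_i<b\},\qquad \hat G(b)=\hat J(b)+\frac1n\sum_{i\le n}\big(Y_i-\hat J(b_i)\big),\qquad\hat g=\frac1n\sum_{i\le n}W_i,$$

with $\hat J=0$ for a singleton. The probes estimate the shape of $G$ in the cell, and the visits estimate its level. The **confidence constraints** of the cell require, for all $b\in\mathcal C$,

$$|\tilde G(b)-\hat G(b)|\le6\sqrt{\frac Ln}+\frac{2w\sqrt L}{T^{1/3}}+\frac\eta A,\qquad|\tilde g(b)-\hat g|\le\sqrt{\frac Ln}+\eta.\tag{4.1}$$

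Unvisited cells impose no constraint. To **plan** is to solve (3.3), with $\mathcal M_\theta$ the set of models that satisfy the stored constraints for gender $\theta$. If that set is empty, we use all models.

> **Algorithm 1** Optimism with local probes
>
> Set all visit counts $n_{\mathcal C}$ and probe counts $k_{\mathcal C}$ to zero, and plan.
>
> **for** $t=1,\dots,T$, with $x_t=x(s_t)$ and planned bid $b_t^*$:
>
> 1. If $s_t$ is closed or $x_t\le0$, abstain.
> 2. Otherwise, if $x_t<1$ and the pilot for $\theta_t$ is unfinished, place its next bid.
> 3. Otherwise, let $\mathcal C$ be the cell of gender $\theta_t$ that contains $b_t^*$.
>    - If $k_{\mathcal C}<\min\{w_{\mathcal C}^2(n_{\mathcal C}+1),\,T^{2/3}\}$, probe $\mathcal C$ and increment $k_{\mathcal C}$.
>    - If not, visit $\mathcal C$ and increment $n_{\mathcal C}$. If $n_{\mathcal C}$ is now a power of two, recompute the constraints of $\mathcal C$ and plan again.

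## 5 A hard constraint

We want a rule that offers many equally good options, each depending on $G$ at a different point. Our rule forces wins to alternate between genders and imposes a pause after each male auction. The length of that pause is set by a **tariff**, which the advertiser selects.

### 5.1 Parameters

Let $p_m=p_f=v_m=v_f=1/2$. For female users $V=Z=1/2$, so their auctions give no reward and no information.

Put $\Lambda=A$ for grid bids and $\Lambda=T$ for continuous bids. Fix an integer $\ell\in[1,T]$ and a positive multiple $\omega\le1/32$ of $1/\Lambda$. Let $x_1,\dots,x_M$ be the multiples of $4\omega$ in $[1/4,3/8]$. They are allowed bids, and $1/(64\omega)\le M\le1/\omega$. Set

$$\rho=\tfrac1{64},\qquad\alpha_j=32x_j^2-2\in[0,\tfrac52],\qquad\beta_j=30-64x_j\in[6,14].$$

These are chosen so that

$$\rho(2+\alpha_j)=x_j^2/2,\qquad\tfrac12-\rho(2+\beta_j)=x_j.\tag{5.1}$$

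### 5.2 The rule

The rule is either counting down a pause, during which all auctions are closed, or in a **ready state**. Each ready state has a *due gender*. The rule waits there until a user of that gender arrives, and only that auction is open. The due gender flips exactly when an auction is won, so $|n_m-n_f|\le1$ at all times.

There are two kinds of ready states.

- A *working state* $(j,a,\theta)$ holds a tariff $j\le M$, a carry $a\in[0,1)$ that is a multiple of $\Lambda^{-2}$, and the due gender $\theta$.
- A *selection state* is a binary string of length less than $\kappa=1+\lceil\log_2(M\Lambda^2)\rceil$. Its due gender is $f$ exactly when it has an even number of ones.

After an open auction with outcome $W$, the rule moves as follows.

1. From $(j,a,m)$, let $y=a+\alpha_j+\beta_jW$. After a *short pause* of $\lfloor y\rfloor\le17$ slots, it enters the working state with tariff $j$ and carry $y-\lfloor y\rfloor$.
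2. From $(j,a,f)$, a win leads directly to $(j,a,m)$. A loss leads to a *long pause* of $\ell$ slots, followed by the empty string.
3. From a selection state, $W$ is appended to the string after a *short pause* of 128 slots. A string of length $\kappa$ stands for a working state. Its first $\kappa-1$ bits give $(j,a)$ through a fixed surjection, and its parity gives the due gender.

The campaign starts with a long pause. We keep only the states reachable from there.

**Lemma 7.** *The diameter of this rule is at most $C(\ell+\log T)$.*

*Proof.* The advertiser can choose the outcome of each open auction, and it waits two slots on average for each. From any state it can therefore start a new long pause in expected time $O(\ell+\kappa)$. It can then spell out any ready state in expected time $O(\ell+\kappa)$, using the last bit to set the due gender. Every pause state can be reached within $\ell+128$ slots after an open auction at some ready state.

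On arrival at the target, the user has the required gender with probability $1/2$. If not, we repeat the procedure. Finally, $\kappa=O(\log T)$. □

## 6 Conclusion

With win and reward feedback, the best state-independent regret for continuous bids is $T^{5/9}$ up to logarithms, for all diameters between $C\log T$ and $T^{4/9}$. The $\sqrt{AT}$ dependence in [1] is sharp for grids of up to $T^{1/5}$ points, and can be improved beyond that.

For $K$-parity with fixed gender probabilities, $D=O(K)$. Theorem 5 therefore lowers the expected regret bound of [1] from $\tilde O(KT^{2/3})$ to $\tilde O(T^{5/9}+K^{1/2}T^{1/3}+K)$. We do not claim that this is tight for plain parity, since our hard rule also involves pacing and has polynomially many states in $T$. The lower bounds also do not cover feedback that reveals the price. The logarithmic gaps, and grids with $D>T^{2/5}$, are left open.

## 7 Appendix A - Upper bounding the regret

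We first analyse Algorithm 1 for a general pilot, and then choose the cells.

**Proposition 8.** *Suppose that, for each gender, the pilot always places at most $N_0$ bids and returns at most $P$ cells. Suppose also that, except with probability $O(T^{-4})$, these cells have widths at most $w$ and masses at most $\eta$. Then on $\mathcal B_A$,*

$$\boxed{\mathrm{Reg}\lesssim N_0+\sqrt{PTL}+w\sqrt L\,T^{2/3}+\frac{\eta T}A+DPL.}\tag{7.1}$$

The proof occupies Sections 7.1–7.3.

### 7.1 The confidence constraints hold

Consider $n$ martingale differences, each confined to a predictable interval of length $r$. By the Azuma–Hoeffding inequality, their average exceeds $r\sqrt{L/n}$ in absolute value with probability at most $2T^{-6}$. Whether a slot is a visit or a probe is decided before its price is drawn. The inequality therefore applies to the first $n$ visits and to the first $k$ probes of each cell.

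Let $J(b)=\frac1A\sum_{z\in\mathcal C,\,z<b}g(z)$. A probe is uniform on $w_{\mathcal C}A$ points, so $w_{\mathcal C}W_i'\mathbb 1\{U_i<b\}$ has conditional mean $J(b)$. We take a union bound over the $O(T^2)$ choices of a gender, a cell or bid, and a sample size. This gives an event $\mathcal E$ of probability $1-O(T^{-4})$ on which the width and mass bounds hold and, at all times,

$$\Big|\frac1n\sum_{i\le n}(Y_i-G(b_i))\Big|\le4\sqrt{\frac Ln},\quad\Big|\frac1n\sum_{i\le n}(W_i-g(b_i))\Big|\le\sqrt{\frac Ln},\quad|\hat J(b)-J(b)|\le w_{\mathcal C}\sqrt{\frac Lk}.$$

For singletons, terms involving $k$ are read as zero.

Since $g$ is non-decreasing, $0\le G(b)-G(\min\mathcal C)-J(b)\le\eta_{\mathcal C}/A$. Also,

$$\hat G(b)-G(b)=\frac1n\sum_{i\le n}\big(Y_i-G(b_i)\big)+\frac1n\sum_{i\le n}\Big[\big(\hat J(b)-G(b)\big)-\big(\hat J(b_i)-G(b_i)\big)\Big].$$

On $\mathcal E$ this is at most $4\sqrt{L/n}+2w_{\mathcal C}\sqrt{L/k}+\eta/A$ in absolute value. The $n$-th visit is made only when

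$$k_{\mathcal C}\ge\min\{w_{\mathcal C}^2n,\,T^{2/3}\},\tag{7.2}$$

so $G$ satisfies the first constraint in (4.1). The second holds for $g$ because $|g(b_i)-g(b)|\le\eta$. Hence **on $\mathcal E$ the polytopes always contain the true model.**

### 7.2 Splitting into episodes

An episode is the period between two plans. There are at most $1+2P(1+\log_2T)\lesssim PL$ of them.

Let $(\tilde\rho_t,h^t)$ be the plan in force in slot $t$, and let $\tilde Q_t$ come from the maximising model at $s_t$. Put

$$\gamma_t=\tilde Q_t(x_t,b_t^*)-Q(x_t,b_t),$$

with $\gamma_t=0$ when the algorithm abstains. Conditionally on the past, on $s_t$ and on $b_t$, equation (3.3) gives

$$\mathbb E\big[R_t+h^t(s_{t+1})\big]=h^t_0(s_t)+Q(x_t,b_t)=\tilde\rho_t+h^t(s_t)-\gamma_t.$$

Within an episode the differences $h^t(s_{t+1})-h^t(s_t)$ telescope to at most $2D$. Therefore

$$\mathrm{Reg}\le\mathbb E\sum_t\big(\rho^*_{\mathcal B_A}-\tilde\rho_t+\gamma_t\big)+CDPL.\tag{7.3}$$

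We always have $|\gamma_t|\le2$. For $x_t<1$ this follows from $|\tilde Q|,|Q|\le1$. For $x_t\ge1$ we have $\gamma_t=\tilde G(1)-G(1)$, because $\tilde g(1)=g(1)=1$. So the complement of $\mathcal E$ contributes $O(1)$ to (7.3). On $\mathcal E$, Lemma 3 gives $\tilde\rho_t\ge\rho^*_{\mathcal B_A}$, and it remains to bound $\sum_t\gamma_t$.

### 7.3 Summing over slots

Pilot slots contribute at most $4N_0$. For a slot handled in step 3 with cell $\mathcal C$, write

$$\gamma_t=\underbrace{\tilde Q_t(x_t,b_t^*)-Q(x_t,b_t^*)}_{\text{term 1}}+\underbrace{Q(x_t,b_t^*)-Q(x_t,b_t)}_{\text{term 2}}.$$

**Term 1.** Either $|x_t-b_t^*|\le1/A$, or $b_t^*=1$ and $\tilde g(b^*_t)=g(b^*_t)$. If $n_{\mathcal C}\ge1$, the stored constraints use at least $n_{\mathcal C}/2$ visits, and both the maximising model and the true model satisfy them. Thus

$$\text{term 1}\lesssim\sqrt{\frac L{n_{\mathcal C}+1}}+\frac{w\sqrt L}{T^{1/3}}+\frac\eta A.$$

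This also holds when $n_{\mathcal C}=0$, since term 1 is at most 2.

By (7.2) and $w_{\mathcal C}\le1$, each value of $n_{\mathcal C}$ occurs for at most one probe and one visit. A cell handled in $N_{\mathcal C}$ slots therefore contributes at most $4\sqrt{N_{\mathcal C}}$ to $\sum_t(n_{\mathcal C}+1)^{-1/2}$. By Cauchy–Schwarz over at most $2P$ cells, term 1 sums to $O(\sqrt{PTL}+w\sqrt L\,T^{2/3}+\eta T/A)$.

**Term 2.** This is zero for a visit. For a probe, the bids $b_t$ and $b_t^*$ have different outcomes only if $Z\in(\min\mathcal C,\max\mathcal C]$. That event has probability $\eta_{\mathcal C}$, and on it $|x_t-Z|\le w_{\mathcal C}+1/A\le2w$, since a probed cell is not a singleton. By (3.1), term 2 is at most $2w\eta_{\mathcal C}$.

Each cell is probed at most $T^{2/3}+1$ times, and the masses for one gender sum to at most 1. So term 2 sums to $O(wT^{2/3})$. This proves Proposition 8. □

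### 7.4 Regret bound for continuous bids

Take $A=T$, which by Lemma 4 adds at most 1 to the regret. As cells take $\{1\}$ and the grid points of each interval $[i/M,(i+1)/M)$. Then (7.1) applies with $N_0=0$, $P=M+1$, $w=1/M$ and $\eta=1$, and gives

$$\mathrm{Reg}\lesssim L\Big(\sqrt{MT}+\frac{T^{2/3}}M+DM\Big).$$

The choice $M=\lceil\min\{T^{1/9},\,T^{1/3}D^{-1/2}\}\rceil$ proves the upper bound of Theorem 5.

### 7.5 Regret bound for discrete bids

If $A\le T^{1/5}$, use singleton cells, so that $N_0=w=\eta=0$ and $P=A+1$. Since $D\le T^{2/5}$ implies $DA\le\sqrt{AT}$, (7.1) gives $\mathrm{Reg}\lesssim L\sqrt{AT}$.

For larger $A$ we need cells of small mass, to control the term $\eta T/A$.

**Lemma 9.** *For every integer $M\ge1$ there is a pilot satisfying the hypotheses of Proposition 8 with $w=1/M$, $\eta=5/M$, $P\lesssim ML$ and $N_0\lesssim M^3L^2$.*

*Proof.* Start from the interval $\mathcal B_A\setminus\{1\}$. Estimate $g$ at both ends of the current interval using $\lceil M^2L\rceil$ bids each, reusing any earlier estimate at the same point. If the width exceeds $1/M$, or the estimated mass exceeds $3/M$, split the interval into two nearly equal halves and recurse. Otherwise make it a cell. If more than $2ML$ splits are called for, stop and return the current partition.

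Except with probability $O(T^{-5})$, all estimates are within $1/M$ of the truth. In that case every split interval has width or true mass above $1/M$. Intervals at one depth are disjoint, so at most $2M$ of them are split. Splits occur at no more than $\lceil\log_2A\rceil\le L$ depths, so the procedure is not stopped early. Each final cell then has width at most $1/M$ and mass at most $5/M$. □

For $A\ge T^{1/5}$ take $M=\lceil\max\{T^{1/9},\,T^{1/3}A^{-2/3}\}\rceil\le2T^{1/5}$. Then (7.1) gives

$$\mathrm{Reg}\lesssim L^2\Big(M^3+DM+\sqrt{MT}+\frac{T^{2/3}}M+\frac T{AM}\Big).$$

The first two terms are $O(\sqrt{MT})$, and each of the last three is $O(\Psi)$. This proves the upper bound of Theorem 6.

## 8 Appendix B - Lower bounding the regret

We use the rule of Section 5. The proof has four steps:

1. Define a base market, and one perturbed market for each tariff.
2. Relate regret to the advertiser's choices.
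3. Bound the information in one auction.
4. Show that the good tariff cannot be found cheaply.

### 8.1 The markets

In market $0$ the male price is uniform on $[0,1]$, so $G(b)=b^2/2$. In market $k\in\{1,\dots,M\}$ it has density $1+\Delta_k''$, so that

$$g(b)=b+\Delta_k'(b),\qquad G(b)=b^2/2+\Delta_k(b).$$

Fix a $C^2$ function $\phi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and 0 outside $(-2,2)$. For $\epsilon>0$ we use two families of perturbations.

- **Plain bumps.** Let $\Delta_k(b)=\epsilon\,\phi((b-x_k)/\omega)$. Then $|\Delta_k'|\le C\epsilon/\omega$ and $|\Delta_k''|\le C\epsilon/\omega^2$.
- **Rippled bumps**, for grid bids. Let $\Delta_k(b)=\epsilon\,\phi((\zeta(b)-x_k)/\omega)$, where $\zeta(b)=b-\frac{\sin(2\pi Ab)}{2\pi A}$. The map $\zeta$ is increasing, fixes each grid point, and has derivative zero there. Hence $\Delta_k'=0$ on $\mathcal B_A$. Since $\omega\ge1/A$, we have $|\Delta_k''|\le C\epsilon A/\omega$.

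We will choose $\epsilon$ so that $|\Delta_k''|\le1/2$. In both families $\Delta_k$ vanishes outside $(x_k-2\omega,x_k+2\omega)$. These intervals are disjoint and lie in $[1/8,1/2]$. Moreover,

$$0\le\Delta_k\le\epsilon,\qquad\|\Delta_k\|_1\le4\epsilon\omega,\qquad\Delta_k(x_j)=\epsilon\,\mathbb 1\{j=k\}.$$

Male values follow one of two laws, the same in all markets. Both have $V\in[0,1]$ and $\mathbb E[V\mid Z]=1/2$. We label them by a parameter $\lambda$.

- **Independent values** ($\lambda=1$). Here $V$ is independent of $Z$, with density $\nu(z)\propto z^5(1-z)^5$.
- **Two-point values** ($\lambda=0$). Here $V=Z+\frac12\operatorname{sign}(1-2Z)$ with probability $|1-2Z|$, and $V=Z$ otherwise.

Male prices have no atom at 0, so in a male auction we identify $\bot$ with the bid 0. A subscript $k$ on $\mathbb P$, $\mathbb E$ or $\mathrm{Reg}$ refers to market $k$.

### 8.2 Accounting for the regret

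Call an open auction **off-centre** if it occurs in a selection state, or if it is a male auction under a tariff $j$ with $|b_t-x_j|>\omega$. Over the $T$ slots, let:

- $N_{\rm off}$ be the number of off-centre auctions;
- $N_{\rm long}$ be the number of slots spent in long pauses;
- $N_k$ be the number of open male auctions under tariff $k$.

**Lemma 10.** *For every learner and every $k\ge1$,*

$$\mathrm{Reg}_0+3\ge\frac{\mathbb E_0N_{\rm long}}{64}+\frac{\omega^2}2\,\mathbb E_0N_{\rm off},\qquad\mathrm{Reg}_k+3\ge\epsilon\Big(\frac T{21}-\mathbb E_kN_k\Big).$$

*Proof.* Define a potential $u$ on $\mathcal Q$. On working states put $u(j,a,m)=-\rho a$ and $u(j,a,f)=-\rho(a+2)$. On selection states and during the long pause put $u=-\rho$. In a short pause with $i$ slots left before the ready state $q$, put $u=u(q)-\rho i$. Then $-3\le u\le0$.

Let $\xi_t=R_t-\rho+u(q_{t+1})-u(q_t)$. The sum $\sum_t\xi_t$ differs from $\sum_tR_t-T\rho$ by at most 3.

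We have $\xi_t=0$ in a short pause and $\xi_t=-\rho$ in a long pause. In a ready state, a user of the wrong gender gives $\xi_t=-\rho$. The two genders are equally likely, so the expected sum is unchanged if we drop these wrong-gender slots and charge an extra $\rho$ to each open auction. With this charge, open auctions contribute as follows.

- A male auction under tariff $j$ with bid $b$ contributes, in conditional expectation,
$$Q(\tfrac12,b)-\rho(2+\alpha_j)-\rho(2+\beta_j)g(b)=Q(x_j,b)-x_j^2/2,\tag{8.1}$$
by (5.1).
- A female auction in a working state contributes $0$ if won, and $\rho(a-1)\le0$ if lost.
- An auction in a selection state contributes at most $1-2\rho-128\rho+\rho<-1$.

In market 0, (8.1) equals $-(b-x_j)^2/2$. In market $k$ it is at most $G(x_j)-x_j^2/2=\epsilon\mathbb 1\{j=k\}$, with equality at $b=x_j$. Hence

$$\mathbb E_0\sum_tR_t\le T\rho+3-\rho\,\mathbb E_0N_{\rm long}-\frac{\omega^2}2\mathbb E_0N_{\rm off},\qquad\mathbb E_k\sum_tR_t\le T\rho+3+\epsilon\,\mathbb E_kN_k.$$

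Now consider the policy that selects tariff $k$, bids $x_k$ on every due male, and wins every due female. The expected time between its male auctions is at most $17+2+2=21$. By the same accounting, its average reward is $\rho$ in market 0 and at least $\rho+\epsilon/21$ in market $k$. These are lower bounds on $\rho^*_{\mathcal B}$, and the lemma follows. □

### 8.3 Information in one auction

**Lemma 11.** *Let $P_k^b$ be the law of $(W,R)$ in a male auction with bid $b$ in market $k$. If $|\Delta_k''|\le1/2$, then*

$$\mathrm{KL}(P_0^b\,\|\,P_k^b)\lesssim\Delta_k(b)^2+\Delta_k'(b)^2+\lambda\|\Delta_k\|_1^2.$$

*Proof.* Write $\Delta=\Delta_k$. The two laws agree if $b\le1/8$, so assume $b>1/8$. The price density in market $k$ is at least $1/2$, so $P_k^b\ge P_0^b/2$. Bounding KL by the $\chi^2$ divergence gives

$$\mathrm{KL}(P_0^b\,\|\,P_k^b)\le2\int\frac{(dP_k^b-dP_0^b)^2}{dP_0^b}.$$

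The outcome $W=0$ contributes at most $2\Delta'(b)^2$ to the integral, because $\Delta'(b)=0$ for $b\ge1/2$. It remains to treat $W=1$.

*Two-point values.* For $b\le1/2$, a win with $R=1/2$ has probability $2Q(\frac12,b)$, and a win with $R=0$ has probability $g(b)-2Q(\frac12,b)$. In market 0 these are $b-b^2$ and $b^2$, both at least $1/64$. In market $k$ each changes by at most $2|\Delta(b)|+|\Delta'(b)|$, which gives the claim. In particular, the laws agree at $b=1/2$. They then agree for all $b>1/2$, since the price densities coincide above $1/2$.

*Independent values.* Extend $\nu$ by zero to a $C^2$ function on $\mathbb R$. In market 0, a win with reward $y$ has density $\int_0^b\nu(y+z)\,dz$. Two integrations by parts show that in market $k$ this changes by

$$\int_0^b\nu(y+z)\Delta''(z)\,dz=\nu(y+b)\Delta'(b)-\nu'(y+b)\Delta(b)+\int_0^b\nu''(y+z)\Delta(z)\,dz.\tag{8.2}$$

Let $r$ be the length of $I=[y,y+b]\cap[0,1]$. If $r=0$ both densities vanish, so assume $r>0$. On the middle third of $I$ we have $\nu\ge cr^5$, so the density in market 0 is at least $cr^6$.

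Next, $|\nu|$, $|\nu'|$ and $|\nu''|$ are at most $C\min\{z,1-z\}^3$ on $[0,1]$. Either $r\ge1/8$, or $r<b$ and $I$ contains 0 or 1. In both cases all three are at most $Cr^3$ on $I$.

Thus the square of (8.2), divided by the density in market 0, is at most $C(\Delta'(b)^2+\Delta(b)^2+\|\Delta\|_1^2)$. Integrate over $y\in[-1,1]$. □

### 8.4 The good tariff is hard to find

**Proposition 12.** *There are absolute constants $c_0,\omega_0>0$ with the following property. Suppose that $\omega\le\omega_0$, that $\epsilon T\ge1000$, and that one of these conditions holds:*

- *(I) the bumps are plain, and $\epsilon\le c_0\min\{\omega^2,\ \omega T^{-1/3},\ (\omega T)^{-1/2}\}$;*
- *(II) the bumps are rippled, $\mathcal B=\mathcal B_A$, and $\epsilon\le c_0\min\{\omega/A,\ (\omega T)^{-1/2}\}$;*
- *(III) the bumps are plain, $\epsilon\le c_0\min\{\omega^2,\ \omega T^{-1/3},\ \ell/(\omega T)\}$, and $\lambda\epsilon\omega\sqrt T\le c_0$.*

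*Then every learner has $\max_{0\le k\le M}\mathrm{Reg}_k\ge\epsilon T/100$.*

*Proof.* For small $c_0$, each condition ensures $|\Delta_k''|\le1/2$. Suppose that all the regrets are below $\epsilon T/100$. Lemma 10 gives

$$\mathbb E_0N_{\rm long}\le\epsilon T,\qquad\mathbb E_0N_{\rm off}\le\epsilon T/\omega^2,\qquad\mathbb E_kN_k\ge T/30\quad(k\ge1).\tag{8.3}$$

Since $N_k\le T$, the event $E_k=\{N_k\ge T/60\}$ has $\mathbb P_k(E_k)\ge1/60$. Below, sums over $k$ run from 1 to $M$.

**Cases (I) and (II).** Let $\mathrm{KL}_k$ be the divergence from the law of the whole history in market 0 to its law in market $k$. By the chain rule, it is the $\mathbb E_0$-expectation of the sum of $\mathrm{KL}(P_0^{b_t}\|P_k^{b_t})$ over open male auctions.

The bumps have disjoint supports, so $\sum_k\Delta_k(b_t)^2\le\epsilon^2$. For plain bumps, $\sum_k\Delta_k'(b_t)^2$ is at most $C\epsilon^2/\omega^2$ in an off-centre auction and zero in any other. For rippled bumps it is always zero. Lemma 11, (8.3) and $1/M\le64\omega$ give

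$$\frac1M\sum_k\mathrm{KL}_k\lesssim\epsilon^2\omega T+\frac{\epsilon^3T}{\omega^3}+\lambda\epsilon^2\omega^2T,\tag{8.4}$$

where the middle term is absent in case (II). In both cases the right side is $O(c_0^2)$.

At most 60 of the events $E_k$ can occur together. By Pinsker's and Jensen's inequalities,

$$\frac1{60}\le\frac1M\sum_k\mathbb P_k(E_k)\le\frac1M\sum_k\mathbb P_0(E_k)+\sqrt{\frac1{2M}\sum_k\mathrm{KL}_k}\le\frac{60}M+Cc_0.$$

This is false when $\omega_0$ and $c_0$ are small.

**Case (III).** Let $E_k'\supseteq E_k$ be the event that a working state with tariff $k$ is entered by slot $T$. Every tariff selection is preceded by a full long pause, so

$$\frac1M\sum_k\mathbb P_0(E_k')\le\frac{\mathbb E_0N_{\rm long}}{M\ell}\le\frac{64\,\omega\epsilon T}\ell\le64c_0.$$

The event $E_k'$ is determined by the history stopped when tariff $k$ is first entered, or at the end of the campaign. Now let $\mathrm{KL}_k$ be the divergence for this stopped history.

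Before the stop, an open male auction that is not off-centre has its bid within $\omega$ of some $x_j$ with $j\ne k$. Both $\Delta_k$ and $\Delta_k'$ vanish at such a bid. In an off-centre auction, $\sum_k(\Delta_k(b_t)^2+\Delta_k'(b_t)^2)\le C\epsilon^2/\omega^2$. So (8.4) holds without its first term, and its right side is again $O(c_0^2)$.

Pinsker's and Jensen's inequalities give $1/60\le64c_0+Cc_0$, which is false for small $c_0$. □

### 8.5 Choice of parameters

Let $C\log T\le D\le T$, and take $\ell=\lfloor c_1D\rfloor$ for a small constant $c_1$. By Lemma 7, the rule has diameter at most $D$. Use independent values if $D\le\sqrt T$, and two-point values otherwise.

The campaign starts with a long pause, so $N_{\rm long}\ge\ell$. Lemma 10 then gives $\mathrm{Reg}_0\ge\ell/64-3\ge cD$. This term is simply the cost of a bad initial state.

The other terms come from Proposition 12. In each row of the table below, $1/\Lambda\le\omega^*\le\omega_0$. We let $\omega$ be the largest multiple of $1/\Lambda$ not exceeding $\omega^*$, so that $\omega\ge\omega^*/2$. Substitution verifies the indicated condition when $c$ is a small enough constant, and $\epsilon T\ge1000$ because $T\ge C$.

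| Setting | Case | $\omega^*$ | $\epsilon$ | Order of $\epsilon T$ |
|---|---|---|---|---|
| continuous, or $A\ge T^{1/3}$ | (I) | $T^{-1/9}$ | $cT^{-4/9}$ | $T^{5/9}$ |
| $1/\omega_0\le A\le T^{1/5}$ | (II) | $1/A$ | $c\sqrt{A/T}$ | $\sqrt{AT}$ |
| $T^{1/5}\le A\le T^{1/3}$ | (II) | $A^{2/3}T^{-1/3}$ | $c(AT)^{-1/3}$ | $A^{-1/3}T^{2/3}$ |
| continuous, $D\le\omega_0^2T^{2/3}$ | (III) | $D^{1/2}T^{-1/3}$ | $cD^{1/2}T^{-2/3}$ | $D^{1/2}T^{1/3}$ |

In the last row, $\lambda\epsilon\omega\sqrt T\le c\lambda D/\sqrt T\le c$, because $\lambda=1$ only when $D\le\sqrt T$. If instead $D>\omega_0^2T^{2/3}$, then $D^{1/2}T^{1/3}\le D/\omega_0$, so that term is already covered by the bound $cD$.

The first three rows prove the lower bound of Theorem 6. The first and last rows, together with the bound $cD$, prove the lower bound of Theorem 5. □
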